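# The Least Conservative Convexification of a Control Cost: Matched by Policy Search, but Not Always an LMI

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Fazel showed that a control cost is gradient dominated when the substitution $K=LG^{-1}$ convexifies it exactly. With several plants, several objectives or a structured gain, the substitution gives only a conservative convex restriction, and gradient descent can do arbitrarily worse than that restriction.

We study coercive costs, including discrete time LQR and $\mathcal H_\infty$ costs with positive definite weights and excitation. A *convexification* of such a cost is any convex upper bound in $(L,G)$ that is tight at a prescribed Lyapunov matrix of each gain. We prove that if one convexification exists, there is a least conservative one, generated by the natural policy gradients. One policy search then comes within $\epsilon$ of every restriction built from convexifications, using $O(d^2\log(1/\epsilon))$ rounds on a compact convex set of pairs of dimension $d$. It needs exact costs and natural gradients, strict feasibility, and a separate starting gain for each specification.

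For fully actuated LQR, the linear matrix inequality (LMI) of de Oliveira, Bernussou and Geromel has the largest possible feasible set. For controllable single input plants with at least ten states, no LMI of any size does. Every LMI convexification of such a plant is infeasible in some simultaneous stabilization problem that the policy search solves.

## 1 Introduction

The linear quadratic regulator (LQR) asks for a feedback $u_t=Kx_t$ for the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^p,$$
that minimizes a quadratic cost. The cost is nonconvex in $K$, yet policy gradient methods find its minimum [2, 3]. Sun and Fazel [1] traced this to the classical substitution $K=LG^{-1}$. Whenever it turns a problem into an equivalent convex program, the original cost is gradient dominated. Later work extended this principle to more general convex liftings [4, 5] and derived rates for nonsmooth costs [6].

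These results need an *equivalent* convex program. Many uses of LMIs are not of this kind. When one gain must serve several plants, meet several objectives or respect a sparsity pattern, the designer forces all specifications to share one pair $(L,G)$ [8]. This gives a conservative restriction, and some of the underlying problems are NP-hard [7]. Starting with [9, 10], a large literature has reduced the conservatism by *dilating* the LMIs with slack variables [11]. The constraints on $(L,G)$ that preserve a gain structure are studied in [12, 13].

Guarantees for policy search on these problems rest on additional hypotheses. Examples are quadratic invariance [14], small heterogeneity among the plants [15, 16], and small covariance mismatch [17]. The last of these is closest to our first step, since it pairs natural gradients with the covariances of a reference controller. Two questions remain. Does the sequence of ever less conservative LMIs have an end? And how does policy search compare with LMI design when convexification is inexact?

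**Contributions:** We answer both questions for coercive costs and for convexifications that are tight at prescribed Lyapunov matrices (Assumption 1 and Definition 1).

- A least conservative convexification exists and has an explicit formula (Theorem 1). The same theorem characterizes the costs that can be convexified in this sense, a question raised in [1, Appendix E].
- With exact oracles, separate starting gains and strict feasibility, one policy search matches all convexifications at once, without knowing any of them (Theorem 2).
- For fully actuated LQR, no convexification has a larger feasible set than the LMI of [9, 10] (Theorem 3).
- For controllable single input LQR with $n\ge10$, the guarantee for policy search is strictly stronger than that of every LMI convexification, whatever its size (Theorem 4).

Several ingredients are borrowed. The lower bound in Theorem 1 is the directional derivative argument of [1], applied toward an arbitrary pair. Ellipsoid methods have been applied to given robust LMIs [18]. Our use of one follows the "round or cut" idea [19], and resembles the fixed point reduction of [20]. Theorem 4 rests on a theorem of Bodirsky, Kummer and Thom [21]. Lee [13] studies when a solution set can be mapped to an LMI by arbitrary semialgebraic changes of variables. We keep $(L,G)$ fixed, because the specifications must share it.

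Sec. 2 reviews convexification for LQR. Sec. 3 states the results, Sec. 4 lists problems they cover, and Sec. 5 sketches the arguments. Complete proofs are in the appendix.

## 2 Review of convexification for discrete time LQR

Let $Q,R\succ0$ and $\mathbf E(x_0x_0^\top)=\Sigma\succ0$. Write $A_K=A+BK$ and $Q_K=Q+K^\top RK$. For a stabilizing $K$, define $G_K$ and $P_K$ by
$$G_K=\Sigma+A_KG_KA_K^\top,\qquad P_K=Q_K+A_K^\top P_KA_K .$$
The cost is $\mathcal L(K)=\mathbf{Tr}(Q_KG_K)=\mathbf{Tr}(P_K\Sigma)$, and it is $+\infty$ for other gains. Its sublevel sets are compact. The *natural policy gradient* [2] is
$$E_K=\nabla\mathcal L(K)G_K^{-1}=2(RK+B^\top P_KA_K).\tag{1}$$

**The extended LMI.** For a pair $(L,G)\in\mathbb R^{p\times n}\times\mathbb R^{n\times n}$, with $G$ not necessarily symmetric, put
$$M=AG+BL,\qquad Y=\begin{bmatrix}Q^{1/2}G\\ R^{1/2}L\end{bmatrix}.$$
Following [9, 10], let $f_{\rm ext}(L,G)$ be the infimum of $\mathbf{Tr}\,Z$ over symmetric $P,Z$ such that
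$$\begin{bmatrix}P-\Sigma&M\\ M^\top&G+G^\top-P\end{bmatrix}\succeq0,\tag{2a}$$
$$\begin{bmatrix}Z&Y\\ Y^\top&G+G^\top-P\end{bmatrix}\succeq0.\tag{2b}$$
The textbook LMI is the special case $G=G^\top=P$.

Two properties of $f_{\rm ext}$ matter here.

First, it is an upper bound. Indeed, (2a) gives $G+G^\top\succeq P\succeq\Sigma$, so $K=LG^{-1}$ is defined. Multiplying (2a) by $[I,\,-A_K]$ and its transpose gives $P\succeq\Sigma+A_KPA_K^\top$. The analogous step in (2b) then gives $\mathbf{Tr}\,Z\ge\mathbf{Tr}(Q_KP)\ge\mathcal L(K)$.

Second, the bound is attained at $(KG_K,G_K)$, with $P=G_K$. Every convex upper bound that is no more conservative than the textbook LMI shares this property.

## 3 Main result

We use the trace inner product and, unless indicated, the Frobenius norm. Consider a cost $\mathcal L:\mathbb R^{p\times n}\to[0,+\infty]$ with domain $\mathcal D=\{\mathcal L<\infty\}$. For each $K\in\mathcal D$, fix an invertible $n\times n$ matrix $G_K$, which we call its Lyapunov matrix.

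**Assumption 1.** *The set $\mathcal D$ is nonempty and open, and $\mathcal L$ is locally Lipschitz on it. The sublevel sets of $\mathcal L$ are compact, and $G_K^{-1}$ is bounded on each of them. At each $K\in\mathcal D$ there is a matrix $\nabla\mathcal L(K)$ with*
$$\mathcal L(K+V)\ge\mathcal L(K)+\langle\nabla\mathcal L(K),V\rangle-o(\|V\|).$$

For a nonsmooth cost we fix one such subgradient at each point. We write $X=(L,G)$ and $X_K=(KG_K,G_K)$.

**Definition 1.** A *convexification* of $\mathcal L$ is a convex function $f(L,G)$ with values in $(-\infty,+\infty]$ such that

1. $f(L,G)\ge\mathcal L(LG^{-1})$ whenever $G$ is invertible;
2. $f(X_K)=\mathcal L(K)$ for every $K\in\mathcal D$.

It is an *LMI convexification* if its domain is a spectrahedral shadow, that is, a linear image of the solution set of an LMI.

Slack variables are allowed, since minimizing over them preserves convexity. There is no limit on the size of the LMI or on how it depends on the plant.

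Define the natural gradient $E_K=\nabla\mathcal L(K)G_K^{-\top}$. It determines an affine function $\ell_K$, and these functions determine the *envelope* $F$:
$$\ell_K(L,G)=\mathcal L(K)+\langle E_K,\,L-KG\rangle,\qquad F=\sup_{K\in\mathcal D}\ell_K.\tag{3}$$

**Theorem 1.** *Under Assumption 1, $\mathcal L$ has a convexification if and only if*
$$\mathcal L(K')\ge\mathcal L(K)+\langle E_K,(K'-K)G_{K'}\rangle\quad\text{for all }K,K'\in\mathcal D.\tag{4}$$
*In that case $F$ is a convexification, $F\le f$ for every convexification $f$, and $G$ is invertible wherever $F(L,G)<\infty$.*

**Several specifications.** Let $\mathcal L_1,\dots,\mathcal L_N$ be costs, each with its own Lyapunov matrices and envelope $F_i$. Let $\mathcal X$ be a compact convex set of pairs, of dimension $d\ge1$. Let $\Omega$ be a nonempty compact subset of $\{w\in\mathbb R^N:w\ge0,\ \sum_iw_i\le1\}$. We consider
$$\min_K\ J(K):=\max_{w\in\Omega}\sum_iw_i\mathcal L_i(K),\quad\text{s.t. }\ \mathcal L_i(K)\le\Gamma\ \ \forall i,\quad K=LG^{-1},\ (L,G)\in\mathcal X.\tag{5}$$
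After rescaling the costs, this covers worst case, average and constrained designs. Convexifications $f_1,\dots,f_N$ give the restriction
$$v(f)=\inf\Big\{\max_{w\in\Omega}\sum_iw_if_i(X):\ X\in\mathcal X,\ f_i(X)\le\Gamma\ \ \forall i\Big\}.\tag{6}$$

**Assumption 2.**

1. *For each $i$ we know a gain $K_i^0$ with $\mathcal L_i(K_i^0)<\Gamma$, and the corresponding pair $X_i^0=X_{K_i^0}$ for that cost.*
2. *Within its affine hull, $\mathcal X$ lies in a known ball of radius $r_2$, and contains a ball of radius $r_1$ on which $F_i<\Gamma$ for all $i$.*
3. *We know a number $\Lambda\ge2$ such that, for every $i$, it bounds $\|X-X_i^0\|$ on $\mathcal X$, and bounds $\|K\|$, $\|E_{i,K}\|$ and the local Lipschitz constant of $\mathcal L_i$ on $\{\mathcal L_i\le\Gamma+2\}$.*

The gain $K_i^0$ need not satisfy any other specification, and $X_i^0$ need not lie in $\mathcal X$. The inner ball exists whenever some convexifications satisfy $f_i<\Gamma$ on a ball in $\mathcal X$. A finite $\Lambda$ always exists by Assumption 1.

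**Theorem 2.** *Suppose each $\mathcal L_i$ satisfies Assumption 1 and has a convexification, and Assumption 2 holds. Let $0<\epsilon\le\Gamma$. The algorithm in Appendix A returns a gain $K$ that is feasible for (5) and satisfies*
$$J(K)\le v(F)+\epsilon\le v(f)+\epsilon\quad\text{for all convexifications }f_1,\dots,f_N.$$
*It uses at most $1+2d(d+1)\ln\frac{r_2\Gamma}{r_1\epsilon}$ rounds. Each round uses at most $N$ exact natural gradients and $O(N\log\Lambda)$ exact cost values, possibly $+\infty$. It has no other access to the costs.*

The algorithm never evaluates $F$. The next two theorems ask whether an LMI could replace $F$ for the LQR cost of Sec. 2.

**Theorem 3.** *If $\operatorname{rank}B=n$, the closure of $\operatorname{dom}F$ is the set of pairs that satisfy (2a) for some $P$. Hence (2a) is feasible at every point in the domain of every convexification.*

**Theorem 4.** *Let $p=1$, $n\ge10$, and let $(A,B)$ be controllable. Then $F$ is not an LMI convexification. Moreover, let $f$ be any LMI convexification of the LQR cost of $(A,B)$. There are finitely many further stabilizable single input plants, with the same $Q,R,\Sigma$, such that:*

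1. *No pair lies in the domains of $f$ and of convexifications of all the further plants, however the latter are chosen.*
2. *The envelopes of all the plants, including $(A,B)$, are bounded on a common ball. So, for sufficiently large $\Gamma$ and a sufficiently large ball $\mathcal X$, Theorem 2 returns a gain that stabilizes every plant.*

## 4 Optimal control problems covered by the main theorems

### 4.1 LQR with several plants and structured gains

The LQR cost of a stabilizable plant satisfies Assumption 1 and has the convexification $f_{\rm ext}$. On $\{\mathcal L\le c\}$ we have
$$\mathbf{Tr}\,P_K\le \frac{c}{\lambda_{\min}(\Sigma)},\qquad \mathbf{Tr}\,G_K\le \frac{c}{\lambda_{\min}(Q)},\qquad \|K\|^2\le\frac{\mathbf{Tr}\,P_K}{\lambda_{\min}(R)}.$$
So $\Lambda$ can be taken polynomial in these bounds, the norms of the data and the size of $\mathcal X$. Theorem 2 therefore applies to domain randomized and worst case LQR. It needs neither a heterogeneity bound nor a common stabilizing initial gain.

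To impose $K\in\mathcal K$ for a subspace $\mathcal K$, choose
$$\mathcal X\subseteq\{(L,G):L\in\mathcal K,\ \mathcal KG\subseteq\mathcal K\},\tag{7}$$
as in [12, 13]. Since $G^{-1}$ is a polynomial in $G$, we have $LG^{-1}\in\mathcal K$. This covers decentralized control and static output feedback.

Gradient dominance survives in the following form. Let $K\in\mathcal K$ have finite costs, let $w$ attain the maximum in $J(K)$, and let $(L^*,G^*)$ attain $v(F)$. Then $L^*-KG^*\in\mathcal K$, so (3) gives
$$J(K)-v(F)\le\|L^*-KG^*\|\;\Big\|\mathcal P_{\mathcal K}\sum_iw_iE_{i,K}\Big\|,\tag{8}$$
where $\mathcal P_{\mathcal K}$ is the orthogonal projection onto $\mathcal K$. The ordinary gradient satisfies no such inequality. Appendix D gives examples with $v(f_{\rm ext})\le4$ and local minima of arbitrarily large cost.

### 4.2 $L_2$ gain and mixed objectives

Consider $x_{t+1}=Ax_t+Bu_t+\Sigma^{1/2}w_t$ with output $(Q^{1/2}x_t,R^{1/2}u_t)$, where $Q,R,\Sigma\succ0$ and $(A,B)$ is stabilizable. Let $\mathcal L(K)$ be the squared $L_2$ gain. The extended bounded real inequality [10] is
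$$\begin{bmatrix}P-\Sigma&0&M\\0&\gamma I&Y\\M^\top&Y^\top&G+G^\top-P\end{bmatrix}\succeq0.\tag{9}$$
It implies $\mathcal L(LG^{-1})\le\gamma$. By the bounded real lemma, it has a solution with $P=G=G^\top$ and $L=KG$ whenever $\gamma>\mathcal L(K)$. Such solutions satisfy $\Sigma\preceq G\preceq\gamma Q^{-1}$, so one also exists at $\gamma=\mathcal L(K)$. Take it as $G_K$. The least $\gamma$ in (9) is then a convexification.

This cost is a maximum of smooth functions over a compact set of frequencies and directions. It is also at least $1/n$ times the LQR cost. Assumption 1 follows. Theorem 2 thus covers structured and multi-plant $\mathcal H_\infty$ design, and LQR under $\mathcal H_\infty$ constraints.

### 4.3 Finite horizon system level synthesis

We use the notation of [22] and [1, Sec. 4.4], in which $Z$ is the block shift. Gains and matrices $L$ are block lower triangular, and $G$ is block lower triangular with identity diagonal blocks. Write $X=[G;L]$ and $\Delta=(I-Z\mathcal A)G-Z\mathcal BL$. The closed loop response of $K=LG^{-1}$ is $\Phi=[\Phi_X;\Phi_U]=X\Delta^{-1}$.

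Let $\mathcal L(K)=\mathbf{Tr}(\Phi^\top\mathcal W\Phi)$ with $\mathcal W\succ0$, and let $G_K=\Phi_X$. System level synthesis is the convexification equal to $\mathbf{Tr}(X^\top\mathcal WX)$ on $\{\Delta=I\}$ and to $+\infty$ elsewhere. Every $G$ is invertible and every cost is finite. So the proofs of Theorems 1 and 2 apply in this affine space, without Lemma 1.

Let $\Phi$ be the response of an arbitrary gain $K$. Differentiating $X\Delta^{-1}$ along the segment from $X_K$ to $X$ gives
$$\ell_K(X)=2\langle\mathcal W\Phi,X\rangle-\langle\mathcal W\Phi,\Phi(\Delta+\Delta^\top-I)\rangle .$$
Hence $F$ is bounded near every pair with $\Delta=I$.

Now let $\mathcal X$ be a ball in the affine space of pairs with a prescribed locality pattern. Suppose an optimal localized response lies in its relative interior, and take $\Gamma$ large. Policy search returns a controller whose *factors* have the pattern, and whose cost exceeds the best localized cost by at most $\epsilon$. Quadratic invariance is not needed.

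## 5 Proof sketch

Moving from $X_K$ toward any pair $(L,G)$ moves the gain in the direction $(L-KG)G_K^{-1}$. Every convexification is tight at $X_K$, so it lies above $\ell_K$. This is why one function lies below all of them.

The function $\ell_K$ equals $\mathcal L(K)$ on the whole subspace $\{L=KG\}$. So when we test $K=LG^{-1}$, either the gain is good, or its natural gradient separates $(L,G)$ from every good pair of every convexification. An ellipsoid method needs nothing more.

The domain of $F$ is governed by limits of $\ell_K$ at the stability boundary. These limits are quadratic inequalities in left eigenvectors of marginally stable closed loops. With full actuation these eigenvectors are dense, and the inequalities assemble into (2a). With one input, only coefficient vectors of marginally stable polynomials occur. Semidefiniteness then weakens to a form of copositivity, which no LMI can express.

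The results have limits. We assume exact oracles, and the search may test gains that are unstructured or destabilizing. The comparison covers restrictions that share one pair and are tight at the prescribed Lyapunov matrices. It does not cover nonconvex tuning of reference matrices, and it does not give global optimality in (5). The further plants in Theorem 4 are specially constructed, and we do not know whether ten states are necessary.

## References

[1] Y. Sun and M. Fazel, "Beyond gradient dominance of linear quadratic regulator: a generalized framework," manuscript, 2021.

[2] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," arXiv:1912.11899.

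[4] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search over dynamic filters for output estimation," arXiv:2202.11659.

[5] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," preprint, 2024.

[6] X. Wang and Y. Tang, "Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $H_\infty$ policy optimization," arXiv:2608.23178.

[7] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[8] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[9] M. C. de Oliveira, J. Bernussou, and J. C. Geromel, "A new discrete-time robust stability condition," *Systems & Control Letters*, vol. 37, 1999.

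[10] M. C. de Oliveira, J. C. Geromel, and J. Bernussou, "Extended $H_2$ and $H_\infty$ norm characterizations and controller parametrizations for discrete-time systems," *Int. J. Control*, vol. 75, 2002.

[11] Y. Ebihara, D. Peaucelle, and D. Arzelier, *S-Variable Approach to LMI-Based Robust Control*. Springer, 2015.

[12] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," arXiv:1906.06777.

[13] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[14] L. Furieri, Y. Zheng, and M. Kamgarpour, "Learning the globally optimal distributed LQ regulator," arXiv:1912.08774.

[15] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371.

[16] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300.

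[17] S. Shakeri, P. Baranyi, and M. Mesbahi, "Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version," arXiv:2608.02493.

[18] S. Kanev, B. De Schutter, and M. Verhaegen, "An ellipsoid algorithm for probabilistic robust controller design," *Systems & Control Letters*, vol. 49, 2003.

[19] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," SODA, 2000.

[20] G. J. Gordon, A. Greenwald, and C. Marks, "No-regret learning in convex games," ICML, 2008.

[21] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," *J. Eur. Math. Soc.*, published online 2024.

[22] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, 2019.

[23] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

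[24] M. A. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in *A Glimpse at Hilbert Space Operators*. Birkhäuser, 2010.

[25] D. Henrion, D. Arzelier, and D. Peaucelle, "Positive polynomial matrices and improved LMI robustness conditions," *Automatica*, vol. 39, 2003.

[26] T. Netzer and D. Plaumann, *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

## A Proofs of Theorems 1 and 2

The following lemma supplies a cut at pairs that do not define a gain of finite cost.

**Lemma 1.** *Suppose Assumption 1 and (4) hold. Let $\mathcal L(K^0)<\Gamma$ and $X^0=X_{K^0}$. Let $X=(L,G)$ have $G$ singular or $LG^{-1}\notin\mathcal D$. Let $\Lambda$ be as in Assumption 2, with $\|X-X^0\|\le\Lambda$. Then $O(\log\Lambda)$ cost evaluations suffice to find $K\in\mathcal D$ with $\ell_K(X)\ge\Gamma$.*

*Proof.* Put $X_t=(L_t,G_t)=X^0+t(X-X^0)$, and write $K_t=L_tG_t^{-1}$ when this is defined. By (4), $\ell_K(X^0)\le\mathcal L(K^0)<\Gamma$ for all $K\in\mathcal D$. Since $\ell_K$ is affine, it suffices to find $K$ and $t\in(0,1]$ with $\ell_K(X_t)\ge\Gamma$.

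Assumption 1 makes $\mathcal L$ continuous as a map into $[0,\infty]$. The Lipschitz bound therefore gives
$$\mathcal L(K)\le\Gamma+1,\quad\|K'-K\|<1/\Lambda\quad\Longrightarrow\quad\mathcal L(K')<\Gamma+2.\tag{10}$$

*A nearly singular $G_t$ yields a cut.* Suppose $\mathcal L(K_t)<\Gamma$ and $\sigma_{\min}(G_t)\le1/(2\Lambda^2)$. Choose unit vectors $u,v$ with $\|v^\top G_t\|\le1/(2\Lambda^2)$. The cost of $K_t+\tau uv^\top$ exceeds $\Gamma+2$ at $\tau=3\Lambda$, because that gain has norm above $\Lambda$. By (10), bisection in $\tau$ finds, in $O(\log\Lambda)$ steps, a gain $K=K_t+\tau uv^\top$ with cost in $[\Gamma+1,\Gamma+2]$. Here $\tau\le2\Lambda$, so
$$\ell_K(X_t)=\mathcal L(K)-\tau\langle E_K,uv^\top G_t\rangle\ge\Gamma.$$
In particular, this case cannot occur at $t=0$.

*Bisection in $t$.* Start with the interval $[0,1]$, and treat the midpoint $t$ as follows.

- If $G_t$ is singular or $K_t\notin\mathcal D$, make $t$ the upper endpoint.
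- If $\Gamma\le\mathcal L(K_t)<\infty$, return $K_t$.
- If $\mathcal L(K_t)<\Gamma$ and $\sigma_{\min}(G_t)\le1/(2\Lambda^2)$, return the gain constructed above.
- Otherwise make $t$ the lower endpoint.

Suppose the endpoints $a<b$ reached $b-a<1/(8\Lambda^5)$. Then $\sigma_{\min}(G_b)\ge1/(4\Lambda^2)$. Writing $X^0=(L^0,G^0)$, we would have
$$\|K_b-K_a\|=(b-a)\big\|\big(L-L^0-K_a(G-G^0)\big)G_b^{-1}\big\|\le8\Lambda^4(b-a)<1/\Lambda.$$
By (10), $K_b\in\mathcal D$, which is impossible for an upper endpoint. So the bisection returns within $O(\log\Lambda)$ steps. ∎

*Proof of Theorem 1.* Let $f$ be a convexification, let $f(X)<\infty$, and let $K\in\mathcal D$. For small $t>0$, the pair $X_K+t(X-X_K)$ defines the gain
$$K_t=K+t(L-KG)G_K^{-1}+O(t^2).$$
Definition 1 and convexity give $\mathcal L(K_t)\le\mathcal L(K)+t\,(f(X)-\mathcal L(K))$. Apply the subgradient inequality, divide by $t$, and let $t\downarrow0$. This gives $\ell_K(X)\le f(X)$, so $F\le f$. Taking $X=X_{K'}$ gives (4).

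Conversely, assume (4). It says that $F(X_{K'})\le\mathcal L(K')$, and $\ell_{K'}$ gives equality. The function $F$ is convex. If $G$ is invertible and $K=LG^{-1}\in\mathcal D$, then $F(X)\ge\ell_K(X)=\mathcal L(K)$. For any other $X$, Lemma 1 applies with every large $\Gamma$, so $F(X)=+\infty$. Thus $F$ is a convexification, and $G$ is invertible on its domain. ∎

**The algorithm.** Run the ellipsoid method in the affine hull of $\mathcal X$, starting from the ball of radius $r_2$. At the current center $X=(L,G)$, choose an affine function $\ell$ as follows.

1. If $X\notin\mathcal X$, take any $\ell$ with $\ell<\ell(X)$ on $\mathcal X$.
2. Otherwise, if $G$ is singular or some $\mathcal L_i(LG^{-1})>\Gamma$, take $\ell=\ell_{i,K}$ with $\ell_{i,K}(X)\ge\Gamma$. Use $K=LG^{-1}$ when that cost is finite, and Lemma 1 otherwise. For singular $G$, any $i$ will do.
3. Otherwise record $K=LG^{-1}$. Take $\ell=\sum_iw_i\ell_{i,K}$, where $w$ attains $J(K)$. Then $\ell(X)=J(K)$.

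Stop if $\ell$ is constant on the affine hull. Otherwise replace the ellipsoid by the smallest one containing its half $\{\ell\le\ell(X)\}$. At the end, return the best recorded gain.

*Proof of Theorem 2.* Recorded gains are feasible, and $v(F)\le v(f)$ by Theorem 1. The envelopes are nonnegative and lower semicontinuous, so $v(F)$ is attained at some $X^*$.

Let $\mathcal B$ be the inner ball of Assumption 2, let $\theta=\epsilon/\Gamma$, and put $\mathcal B'=(1-\theta)X^*+\theta\mathcal B\subseteq\mathcal X$. By convexity, on $\mathcal B'$ we have
$$F_i<\Gamma\ \ \forall i,\qquad\max_{w\in\Omega}\sum_iw_iF_i\le v(F)+\epsilon.$$

Suppose every gain recorded in the first $T$ rounds has $J(K)>v(F)+\epsilon$. Since $\ell_{i,K}\le F_i$, all three cases give $\ell<\ell(X)$ on $\mathcal B'$. So the method has not stopped, and its ellipsoid still contains $\mathcal B'$.

Each central cut multiplies the volume by at most $e^{-1/(2(d+1))}$ [23]. Therefore $(\theta r_1)^d\le e^{-T/(2(d+1))}r_2^d$, which gives $T\le2d(d+1)\ln\frac{r_2\Gamma}{r_1\epsilon}$. The work per round follows from Lemma 1. ∎

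## B Proof of Theorem 3

From now on $\mathcal L$ is the LQR cost. Since $B(L-KG)=M-A_KG$, equation (1) gives
$$\ell_K(X)=\mathbf{Tr}(P_K\Sigma)+2\langle RK,L-KG\rangle+2\,\mathbf{Tr}\big(A_K^\top P_K(M-A_KG)\big).\tag{11}$$
For $|z|=1$ and $y\in\mathbb C^n$, define the linear functional
$$h_{z,y}(X)=\operatorname{Re}\ y^\top(G-\bar zM)\bar y .$$

**Lemma 2.** *Let stabilizing gains $K_j$ converge to a gain $\hat K$ that is not stabilizing. There are finitely many $(z_k,y_k)$ with $y_k^\top A_{\hat K}=z_ky_k^\top$, $|z_k|=1$ and $\sum_k\|y_k\|^2=1$, such that along a subsequence, for every $X$,*
$$\frac{\ell_{K_j}(X)}{\mathbf{Tr}\,P_{K_j}}\longrightarrow\sum_k\big(y_k^\top\Sigma\bar y_k-2h_{z_k,y_k}(X)\big).\tag{12}$$
*If the only eigenvalues of $A_{\hat K}$ on the unit circle are a simple eigenvalue $z$ and its conjugate, and $y^\top A_{\hat K}=zy^\top$, then*
$$2h_{z,y}(X)\ge y^\top\Sigma\bar y\quad\text{for all }X\in\operatorname{dom}F.\tag{13}$$

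*Proof.* Compactness of the sublevel sets gives $\mathbf{Tr}\,P_{K_j}\to\infty$. Along a subsequence, $P_{K_j}/\mathbf{Tr}\,P_{K_j}\to\hat P\succeq0$, with $\mathbf{Tr}\,\hat P=1$ and $\hat P=A_{\hat K}^\top\hat PA_{\hat K}$.

So $A_{\hat K}$ induces a unitary map on $\mathbb C^n/\ker\hat P$, with the inner product defined by $\hat P$. The coordinates in an orthonormal eigenbasis are functionals $x\mapsto y_k^\top x$, where the $y_k$ are left eigenvectors with unimodular eigenvalues. Thus $\hat P=\sum_k\bar y_ky_k^\top$. Substituting this in the limit of (11) gives (12).

In the special case, each $y_k$ is a multiple of $y$ or $\bar y$, and $h_{\bar z,\bar y}=h_{z,y}$. If $F(X)<\infty$, the limit in (12) is nonpositive. This is (13). ∎

*Proof of Theorem 3.* Since $\operatorname{rank}B=n$, every real matrix is a closed loop matrix.

Let $n\ge2$. Take a nonreal $z$ with $|z|=1$, and a vector $y$ whose real and imaginary parts are independent. Some real matrix $A_{\hat K}$ has the left eigenpairs $(z,y)$ and $(\bar z,\bar y)$, with all other eigenvalues zero. Shrinking this matrix shows that $\hat K$ is a limit of stabilizing gains. Such pairs $(z,y)$ are dense, so (13) gives, on $\operatorname{dom}F$,
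$$G+G^\top-\Sigma-\bar zM-zM^\top\succeq0\quad\text{for all }|z|=1.\tag{14}$$
For $n=1$, (14) follows from (13) at $z=\pm1$, because it is affine in $\operatorname{Re}z$.

The link between such frequency inequalities and slack variables is known [25], and we include the short argument. By the matrix Fejér–Riesz theorem [24], a degree one trigonometric matrix polynomial that is positive semidefinite on the circle equals $(U_0-\bar zU_1)(U_0-\bar zU_1)^*$ for some complex matrices $U_0,U_1$. Hence
$$M=U_1U_0^*,\qquad G+G^\top-\Sigma=U_0U_0^*+U_1U_1^*.$$
With $P=\Sigma+\operatorname{Re}U_1U_1^*$, the matrix in (2a) is the real part of a Gram matrix. So (2a) holds.

The set of pairs satisfying (2a) is closed, since $\Sigma\preceq P\preceq G+G^\top$. Conversely, let $X$ satisfy (2a) and let $K$ be stabilizing. For $0<t\le1$, the pair $(1-t)X+tX_K$ satisfies (2a) with a positive definite lower right block. Then (2b) holds for large $Z$, so this pair lies in $\operatorname{dom}f_{\rm ext}\subseteq\operatorname{dom}F$. Let $t\downarrow0$. ∎

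## C Proof of Theorem 4

We use two published facts.

- Spectrahedral shadows are preserved by linear images, linear preimages, intersections and passage to the dual cone [26, Ch. 3].
- The cone of $5\times5$ copositive matrices is not a spectrahedral shadow [21].

The copositive cone is the dual of $\mathrm{CP}_5=\operatorname{cone}\{cc^\top:c\in\mathbb R^5,\ c\ge0\}$. So $\mathrm{CP}_5$ is not a spectrahedral shadow either.

### C.1 The cone generated by the domain of the envelope

Call $(z,y)$ *critical* if $|z|=1$, $y\ne0$, and $y^\top A_K=zy^\top$ for some real $K$ with spectral radius $\rho(A_K)\le1$.

A change of state coordinates $T$ and a preliminary feedback $K_0$ act on pairs by
$$(L,G)\mapsto\big((L-K_0G)T^\top,\ TGT^\top\big).$$
With $y\mapsto T^{-\top}y$, they preserve criticality and the values $h_{z,y}(X)$. To compute these functionals, we may therefore take $A$ to be the upper shift and $B=e_n$.

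Let $\mathcal P_k$ be the real polynomials of degree at most $k$, identified with their coefficient vectors in increasing degree. View $X$ as the bilinear form $X(a,b)=a^\top[G;L]\,b$ on $\mathcal P_n\times\mathcal P_{n-1}$. With $\zeta$ as the polynomial variable,
$$y^\top Gb=X(y,b),\qquad y^\top Mb=X(\zeta y,b).$$
The equation $y^\top A_K=zy^\top$ reads $(\zeta-z)y(\zeta)=y_{n-1}\det(\zeta I-A_K)$.

Consequently, up to positive factors, the critical functionals are
$$X\big((1-\zeta)q,q\big),\qquad X\big((1+\zeta)q,q\big),\qquad X\big((\zeta^2-2c\zeta+1)r,\ (1-c\zeta)r\big).\tag{15}$$
They correspond to $z=1$, to $z=-1$, and to nonreal $z$ with $c=\operatorname{Re}z$ and $y=(\zeta-\bar z)r$. Here $q$ and $r$ are real polynomials of degree exactly $n-1$ and $n-2$, with all roots in the closed unit disk.

Let $\mathcal C$ be the closed convex cone generated by $\operatorname{dom}F$. Call $X$ *strict* if $h_{z,y}(X)>0$ for every critical pair.

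**Lemma 3.** *Strictness is an open condition, and every point of $\operatorname{dom}F$ is strict. If $X$ is strict, then $F(\tau X)<\infty$ for all large $\tau$. The dual cone $\mathcal C^*$ is the conic hull of the critical functionals.*

*Proof.* The set $\{K:\rho(A_K)\le1\}$ is compact. So the critical pairs with $\|y\|=1$ form a compact set, which gives openness.

When $q$ or $r$ has all its roots in the open disk, Lemma 2 gives (13). Continuity extends (13) to every critical pair. So points of $\operatorname{dom}F$ are strict.

Let $X$ be strict. For large $\tau$, we have $2h_{z,y}(\tau X)>y^\top\Sigma\bar y$ on all critical pairs. Suppose that $\ell_{K_j}(\tau X)\to+\infty$. A subsequence of $K_j$ converges, and by continuity its limit is not stabilizing. But the limit in (12) is negative, a contradiction. Thus $F(\tau X)<\infty$.

Adding a small multiple of a strict pair now shows that $\mathcal C$ is exactly the set on which all critical functionals are nonnegative. The normalized functionals form a compact set and are positive at a common point. Their conic hull is therefore closed, and equals $\mathcal C^*$. ∎

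### C.2 A completely positive face

Let $\mathcal H_k$ be the set of nonzero polynomials in $\mathcal P_k$, in the variable $s$, with no root in the open right half plane. Its intersection with the unit sphere is compact. Define
$$q_k(s)=(s+1)^{n-10}(s+k)\prod_{j\in\{1,\dots,5\}\setminus\{k\}}(s^2+j),\qquad k=1,\dots,5,$$
and let $\mathcal V\subset\mathcal P_{n-1}$ be their span. The next lemma is an argument of Hermite–Biehler type.

**Lemma 4.** *The $q_k$ are linearly independent. For $c\ne0$, the polynomial $\sum_kc_kq_k$ lies in $\mathcal H_{n-1}$ if and only if $c\ge0$ or $c\le0$. Moreover, $\mathcal V\cap\mathcal H_{n-2}=\emptyset$ and $(s+1)^{n-1}\notin\mathcal V$.*

*Proof.* Evaluation at $s=\mathrm i\sqrt k$ gives independence. Put $g(s)=\prod_{j=1}^5(s^2+j)$ and $t=\sum_kc_k$. Then the polynomial $\pi=(s+1)^{11-n}\sum_kc_kq_k$ satisfies
$$\pi(s)=g(s)\big(t+\psi(s)\big),\qquad\psi(s)=\sum_kc_k\frac{(1+k)s}{s^2+k}.$$
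If $c\ge0$, then $\operatorname{Re}(t+\psi)>0$ on the open right half plane, so $\pi$ has no root there. The case $c\le0$ follows by changing sign.

Conversely, suppose $\pi$ has no root there. Since $\pi(1)=2t\,g(1)$, we have $t\ne0$. Factoring $\pi$ shows that $|\pi(-s)|\le|\pi(s)|$ for $\operatorname{Re}s>0$. As $g$ is even and $\psi$ is odd, this says $t\operatorname{Re}\psi(s)\ge0$. Taking $s=\delta+\mathrm i\sqrt k$ with $\delta\downarrow0$ gives $tc_k\ge0$ for each $k$.

The coefficient of $s^{n-1}$ in $\sum_kc_kq_k$ is $t$. So $\mathcal V\cap\mathcal H_{n-2}=\emptyset$.

Finally, $(s+1)^{n-1}\in\mathcal V$ would give $\pi=(s+1)^{10}$. Its leading coefficient forces $t=1$, while its constant coefficient forces $120t=1$. ∎

Write $G_\pm=(G\pm G^\top)/2$. Call $G$ *nearly symmetric* if $G_+\succ0$ and the spectral norm of $G_+^{-1/2}G_-G_+^{-1/2}$ is below $1$. This condition is open and invariant under congruence.

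**Lemma 5.** *There is $X_0\in\mathcal C$, with a nearly symmetric $G$ component, such that $\{h\in\mathcal C^*:h(X_0)=0\}$ is linearly isomorphic to $\mathrm{CP}_5$.*

*Proof.* For $\varepsilon>0$, transform $b\in\mathcal P_k$ to
$$\tilde b(s)=(1-\varepsilon s)^k\,b\Big(\frac{1+\varepsilon s}{1-\varepsilon s}\Big).$$
This is a linear bijection of $\mathcal P_k$, and it respects products when the indices $k$ add. It maps the polynomials of degree exactly $k$ with roots in the closed disk onto $\mathcal H_k$.

Define $\tilde X(\tilde a,\tilde b)=X(a,b)$, and put $w=(1-c)/((1+c)\varepsilon^2)$. Up to positive factors, the functionals (15) become
$$-\tilde X(sq,q),\qquad\tilde X(q,q),\qquad\tilde X\big((s^2+w)r,\ (\varepsilon w-s)r\big),\tag{16}$$
where $q\in\mathcal H_{n-1}$, $r\in\mathcal H_{n-2}$ and $w>0$.

We now construct $\tilde X_0$, independently of $\varepsilon$. Let $W$ be a positive semidefinite symmetric form on $\mathcal P_{n-1}$ with kernel $\mathcal V$. Let $S$ be multiplication by $s$ modulo $(s+1)^n$. Put
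$$H(y,b)=2\int_0^\infty W(e^{tS}y,e^{tS}b)\,dt,\qquad\tilde X_0(a,b)=H\big(a\bmod(s+1)^n,\ b\big).$$
The kernel of $H$ is an $S$-invariant subspace of $\mathcal V$. Every nonzero invariant subspace contains the eigenvector $(s+1)^{n-1}$. So $H\succ0$ by Lemma 4. Also $H(Sy,y)=-W(y,y)$.

At $\tilde X_0$, the first two expressions in (16) therefore equal $W(q,q)\ge0$ and $H(q,q)>0$. By symmetry of $H$, we have $\tilde X_0(r,sr)=-W(r,r)$. So the third expression equals
$$W(sr,sr)+w\big[W(r,r)+\varepsilon\tilde X_0(s^2r,r)\big]+\varepsilon w^2H(r,r).$$
By Lemma 4 and compactness, $W(r,r)\ge\alpha\|r\|^2$ on $\mathcal H_{n-2}$ for some $\alpha>0$. For small $\varepsilon$, the third expression is thus positive for all $r$ and all $w>0$.

The $G$ component of $X_0$ is congruent to the form $H(y,b)-\varepsilon\tilde X_0(sy,b)$. It is nearly symmetric for small $\varepsilon$. Fix an $\varepsilon$ that meets both requirements.

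By Lemma 3, $X_0\in\mathcal C$, and the face in question is generated by the critical functionals that vanish at $X_0$. By Lemma 4, these are
$$X\mapsto-\sum_{j,k}c_jc_k\,\tilde X(sq_j,q_k),\qquad c\ge0.$$
As $X$ varies, the matrix $(\tilde X(sq_j,q_k))_{j,k}$ is arbitrary. So the linear map sending $cc^\top$ to this functional is injective on symmetric matrices, and it maps $\mathrm{CP}_5$ onto the face. ∎

Now let $f$ be an LMI convexification. Let $\mathcal C_f$ be the closed convex cone generated by its domain. Theorem 1 gives $\mathcal C_f\subseteq\mathcal C$.

Suppose that $\mathcal C_f$ contained all points of $\mathcal C$ near $X_0$. A functional in $\mathcal C_f^*$ that vanishes at $X_0$ would be nonnegative at $X_0+\delta X$, for each $X\in\mathcal C$ and small $\delta>0$. It would therefore lie in $\mathcal C^*$. The face in Lemma 5 would then equal $\{h\in\mathcal C_f^*:h(X_0)=0\}$, which is a spectrahedral shadow. This is impossible.

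In particular, $F$ is not an LMI convexification. Also, $\mathcal C\setminus\mathcal C_f$ has points arbitrarily near $X_0$. Since $\mathcal C_f$ is closed, adding a small multiple of a strict pair to such a point gives
$$X_1=(L_1,G_1)\notin\mathcal C_f,\qquad X_1\text{ strict},\qquad G_1\text{ nearly symmetric}.\tag{17}$$
We use (17) in the original coordinates.

### C.3 The further plants

**Lemma 6.** *Let $G_1$ be nearly symmetric, and let a gain $\hat K$ and a real vector $y$ satisfy $(\hat KG_1-L_1)y>0$. There is a stabilizable single input plant whose envelope $F'$ has two properties:*

1. *$(\hat KG-L)y>0$ on $\operatorname{dom}F'$.*
2. *For every $X$ in a neighborhood of $X_1$, $F'(\tau X)<\infty$ for all large $\tau$.*

*Proof.* Put $b=G_1y/(y^\top G_1y)$, so that $y^\top b=1$. For a small $\kappa>0$, take
$$A'=b(y^\top-\kappa\hat K),\qquad B'=\kappa b.$$
The closed loop matrix is $b\eta^\top$, where $\eta=y+\kappa(K-\hat K)^\top$. It is stable exactly when $|\eta^\top b|<1$. Also
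$$A'G+B'L=bm^\top,\qquad m^\top=y^\top G-\kappa(\hat KG-L).$$

The gain $\hat K$ is a limit of stabilizing gains. Its closed loop has the simple eigenvalue $1$ with left eigenvector $y$, and its other eigenvalues are zero. Since $h_{1,y}(X)=\kappa(\hat KG-L)y$, property 1 follows from (13).

For property 2, put $\chi_X(\eta)=\eta^\top G\eta-m^\top\eta$. With $k^\top=\hat KG_1-L_1$,
$$\chi_{X_1}(\eta)=(\eta-y)^\top G_1\eta+\kappa k^\top\eta.$$
We claim that, for small $\kappa$, this is positive whenever $|\eta^\top b|\ge1$.

If $\eta^\top b\ge1$, put $\delta=\eta-y$. Then $\delta^\top G_1y\ge0$, and uniformly in $\delta$,
$$\chi_{X_1}(\eta)\ge\delta^\top G_1\delta+\kappa k^\top\delta+\kappa k^\top y\ge\kappa k^\top y-O(\kappa^2)>0.$$

If $\eta^\top b\le-1$, let $G_\pm$ be the symmetric and skew parts of $G_1$. Let $\mu<1$ be the norm in the definition of near symmetry. Since $-\eta^\top G_1y\ge y^\top G_+y$,
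$$(\eta-y)^\top G_1\eta=\eta^\top G_+\eta-\eta^\top G_1y+2\eta^\top G_-y\ge(1-\mu)\big(\eta^\top G_+\eta+y^\top G_+y\big).$$
This exceeds $\kappa|k^\top\eta|$ for small $\kappa$, uniformly in $\eta$. The claim follows.

Fix such a $\kappa$. The quadratic part of $\chi_{X_1}$ is positive definite, and $\|\eta\|$ is bounded away from zero on $\{|\eta^\top b|\ge1\}$. So there is $\alpha>0$ such that every $X$ near $X_1$ has $G+G^\top\succ0$ and
$$\chi_X(\eta)\ge\alpha\|\eta\|^2\quad\text{whenever }|\eta^\top b|\ge1.\tag{18}$$

For this plant, $P_K=Q_K+\beta_K\eta\eta^\top$ with $\beta_K=b^\top P_Kb\ge0$. Formula (11) becomes
$$\ell_K(\tau X)=\mathbf{Tr}(Q_K\Sigma)+2\tau\langle RK,L-KG\rangle+\beta_K\big(\eta^\top\Sigma\eta-2\tau\chi_X(\eta)\big).$$
For large $\tau$, the first two terms form a strictly concave quadratic in $K$, so they are bounded above. By (18) and $G+G^\top\succ0$, the last bracket is nonnegative only on a compact subset of $\{|\eta^\top b|<1\}$. On that subset, $\beta_K$ is bounded by continuity. Hence $F'(\tau X)<\infty$. ∎

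*Completion of the proof of Theorem 4.* Let $X\in\mathcal C_f$ have norm one. We claim that some $\hat K$ and $y$ satisfy
$$(\hat KG_1-L_1)y>0>(\hat KG-L)y.\tag{19}$$
Suppose not, and fix $y\ne0$. The affine function $K\mapsto(KG_1-L_1)y$ is nonconstant. Using both $y$ and $-y$, we see that $K\mapsto(KG-L)y$ never has the opposite sign. So the second function is a nonnegative multiple of the first:
$$Gy=\lambda(y)G_1y,\qquad Ly=\lambda(y)L_1y,\qquad\lambda(y)\ge0.$$
Every nonzero vector is then an eigenvector of $G_1^{-1}G$, so $\lambda$ is constant. Thus $X$ is a positive multiple of $X_1$, contradicting (17).

Condition (19) is open in $X$. By compactness, finitely many choices $(\hat K_j,y_j)$ cover the unit vectors of $\mathcal C_f$. Take the corresponding plants from Lemma 6.

By property 1, no point of $\mathcal C_f$, including zero, lies in the domains of all their envelopes. By Theorem 1, the same holds for any convexifications of these plants. This proves part 1.

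Take a small full dimensional simplex around $X_1$. By Lemma 3 and property 2, one large $\tau$ makes all the envelopes finite at all its vertices scaled by $\tau$. By convexity, they are bounded on the scaled simplex, which contains a ball. Each plant is stabilizable, so Assumption 2 can be met for large $\Gamma$ and $\mathcal X$. This proves part 2. ∎

## D Gradient descent can be arbitrarily worse than the restriction

For $\sqrt3/2<r<1$, let $Q=\Sigma=I$, $R=1$, and
$$A=\frac12\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=-\begin{bmatrix}3r\\6r^2\\4r^3\end{bmatrix},\qquad\mathcal K=\{[k,0,0]:k\in\mathbb R\}.$$
The pair $(0,\frac43I)$ satisfies the conditions in (7), and satisfies (2a) with $P=G$. So $v(f_{\rm ext})\le4$ whenever $\mathcal X$ contains this pair and $\Gamma\ge4$.

The closed loop characteristic polynomial is $(1-k)\zeta^3+k(\zeta+r)^3$.

- At $k=1$, all roots equal $-r$, so the gain is stabilizing.
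- For $\frac12<k<1$, put $t=((1-k)/k)^{1/3}$. One root satisfies $r/\zeta=te^{\mathrm i\pi/3}-1$, so its modulus is $r/\sqrt{1-t+t^2}>r$. At $k=8/9$, this modulus is $2r/\sqrt3>1$.
- For $k>1$, one root satisfies $r/\zeta=((k-1)/k)^{1/3}-1$, so its modulus also exceeds $r$.

By coercivity, the cost attains its minimum over $k\ge8/9$ at an interior point. This point is a local minimizer on $\mathcal K$. Its cost is at least
$$\sum_{j\ge0}\|A_K^j\|^2\ge\frac1{1-r^2},$$
which tends to infinity as $r\uparrow1$. Theorem 2, with this local minimizer as its starting gain and with $\Gamma$ and $\mathcal X$ large enough, returns a gain in $\mathcal K$ of cost at most $4+\epsilon$.
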